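\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Stochastic Systems with Delayed Difference Feedback]
{Exact Stationary Law and KPZ Scaling for a Class of Stochastic Systems with Delayed Difference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the scalar stochastic delay equation
$dX(t)=g(X(t)-X(t-\delta))dt+dW(t)$. It includes the logarithm of wealth under constant
portfolio and consumption proportions in a market with a pointwise delay. For $g\in C^1$
satisfying a growth and an integrability condition, we find the stationary law of the
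increments explicitly. The main result concerns their variance. Suppose that $g$ is
nonincreasing, changes sign, and is convex or concave but not affine. Then for all large
$\delta$ and all $t\ge\delta$, the solution with stationary increments satisfies
\[
\Var\big(X(t)-X(0)\big)\asymp \dist(t,L\Z)+(t/\delta)^{2/3}+t\,\delta^{-3/2},
\]
with an explicit period $L=\delta+O(1)$ and constants depending only on $g$. The upper bound
needs no convexity. This proves, in the stationary regime, the Kardar--Parisi--Zhang (KPZ)
exponent that Dahmen and Hinrichsen predicted for delay equations. It also shows that the
long-run variance, from any initial path, has order $\delta^{-3/2}$. For affine $g$ its order
is $\delta^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}

The state of a stochastic differential delayed equation (SDDE) is a whole segment of its past.
For this reason, even the mean and the variance of a nonlinear SDDE are usually out of reach.
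Much of the control theory of these equations is a search for cases in which a finite
dimensional computation is enough.

The established method is to make the pointwise delay cancel in the Hamilton--Jacobi--Bellman
(HJB) equation. Conditions for this were given by Elsanosi et al.\ \cite{EOS}, Larssen and
Risebro \cite{LR}, and Bauer and Rieder \cite{BR}. Shi and Zhang \cite{SZ} extended the method
to recursive utility. Their application, following Chang et al.\ \cite{CPY}, is the wealth
equation
\begin{equation}\label{wealth}
d\mathcal X(t)=\big[((\mu_0-r)u-c+r)\mathcal X(t)+\mu_1\mathcal X_1(t)
+\mu_2\mathcal X(t-\delta)\big]dt+\sigma u\mathcal X(t)dW(t).
\end{equation}
Here $\mathcal X_1$ is a moving average of $\mathcal X$, and $u,c$ are the portfolio and
consumption proportions. Under a relation among the parameters, a combination
$\mathcal X+\theta\mathcal X_1$ solves a delay-free equation, provided that the amounts
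invested and consumed are functions of this combination. If the investor simply keeps $u$ and
$c$ constant, the equation does not close, and the method says nothing about her risk.

Much less is known when the delay does not cancel. K\"uchler and Mensch \cite{KM} found the
stationary law of the linear equation with additive noise. Nonlinear equations are usually
treated by approximation; see the account in Holubec et al.\ \cite{HRLK}. For linear equations
with multiplicative noise, bounds on the growth rate are given by Mohammed and Scheutzow
\cite{MS} and by van den Bosch and Stavroulakis \cite{BS}. As for fluctuations, Dahmen and
Hinrichsen \cite{DH} related such equations heuristically to the Kardar--Parisi--Zhang (KPZ)
equation. They predicted that the variance of the logarithm of the solution grows like
$t^{2/3}$. We know of no proof of this exponent for a delay equation.

In this paper we consider the SDDE
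\begin{equation}\label{sdde}
\left\{
\begin{aligned}
dX(t)&=g(D(t))\,dt+dW(t),\qquad D(t):=X(t)-X(t-\delta),\quad t\ge0,\\
X(t)&=\varphi(t),\quad t\in[-\delta,0].
\end{aligned}
\right.
\end{equation}
Here $W$ is a standard Brownian motion and $\varphi$ is continuous. A constant noise intensity
can be absorbed into $X$ and $g$. Equation \eqref{wealth} with $\mu_1=0$ and constant $u,c$
takes this form in logarithmic coordinates, with an exponential $g$.

\medskip
\noindent{\bf Problem.} Determine the stationary law of the increments of \eqref{sdde}, and the
size of their variance as a function of both the time $t$ and the delay $\delta$.
\medskip

Our first contribution is a finite dimensional reduction of the forward equation, in which the
delay does not cancel. Let $g\in C^1$ satisfy the growth and integrability condition (H1)
below, and let $G'=g$. In the stationary state $D(t)$ has the density
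\begin{equation}\label{density}
p(x)=\mathrm{const}\cdot\exp\Big(G(x)-\frac{x^2}{2\delta}\Big),
\end{equation}
and given $D(t)$ the path on $[t-\delta,t]$ is a Brownian bridge (Theorem \ref{stationary}).
Densities of this form have been used as approximations for lasers and oscillators with
delayed feedback, by M{\o}rk et al.\ \cite{MST} and D'Huys et al.\ \cite{DJK}. For
\eqref{sdde} they are exact.

The main contribution is the order of the variance on all time scales. Let $m$ and $\chi$ be the
mean and the variance of $p$. Let $v(t)=\Var(X(t)-X(0))$ in the stationary state, and put
\begin{equation}\label{defs}
L=\frac{\delta^2}{\delta-\chi},\qquad
\omega(t)=\Big(\frac t\delta\Big)^{2/3}+\frac{t}{\delta^{3/2}}.
\end{equation}
Suppose that $g\in C^1$ is nonincreasing and changes sign, and that it is convex or concave but
not affine. Theorem \ref{main} states that for all large $\delta$ and all $t\ge\delta$,
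\begin{equation}\label{mainest}
c\big(\dist(t,L\Z)+\omega(t)\big)\le v(t)\le C\big(\dist(t,L\Z)+\omega(t)\big),
\end{equation}
where $c,C>0$ depend only on $g$. Thus the path nearly repeats itself with period $L$. Along
multiples of $L$ the variance grows with the exponent $2/3$ until $t\approx\delta^{5/2}$.
Afterwards it grows linearly, at a rate of order $\delta^{-3/2}$. For affine $g$ this rate has
order $\delta^{-2}$, so linearization gives the wrong power of the delay. The upper bound in
\eqref{mainest} holds without convexity (Theorem \ref{upper}).

The closest rigorous results concern growth models. Cutting time into intervals of length
$\delta$ turns \eqref{sdde} into a chain of diffusions, each of which starts where the previous
one ends. Without this gluing the chain has product stationary laws. For exponential $g$ this
is the Burke property of O'Connell and Yor \cite{OY}, which suggested Theorem
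\ref{stationary}; for general $g$ see \cite{DGP}. For the unglued chain, the exponent $2/3$ was
proved by Sepp\"al\"ainen and Valk\'o \cite{SV} in the exponential case. Landon et al.\
\cite{LNS} proved it under a hypothesis which in our notation includes $g''\ge c|g'|$. In a
periodic geometry the large-time behaviour is known for exactly solvable models, such as the
exclusion process \cite{DEM,BL} and the KPZ equation (Dunlap et al.\ \cite{DGK}). To our
knowledge, \eqref{mainest} is the first two-sided estimate through the relaxation time for a
class of models with a general convex nonlinearity.

We borrow two ideas from this literature. One is to represent derivatives of the solution by a
random path, as in \cite{LNS}. The other is to compare neighbouring stationary laws, as in
Bal\'azs and Sepp\"al\"ainen \cite{BaS} and in \cite{SV}. Our upper bound comes instead from an
exact identity and a recursion. Our lower bound for large times uses time reversal. No result
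on growth models is assumed.

Section 2 gives the stationary law and a verification theorem. Section 3 relates the variance
to the adjoint equation and proves the upper bound. Section 4 proves the lower bound. Section 5
returns to the wealth equation, and Section 6 concludes.

\section{Preliminaries and the Stationary Law in Finite Dimension}

We begin with the following assumption.

\medskip
\noindent(H1) $g\in C^1(\R)$, $xg(x)\le C(1+x^2)$ for some $C$, and
$\int_\R e^{G(x)-x^2/(2\delta)}dx<\infty$.
\medskip

On each interval $[k\delta,(k+1)\delta]$ the function $y=X-W$ solves an equation
$\dot y=g(y+w(t))$ with $w$ continuous. Hence under (H1), equation \eqref{sdde} has a unique
global solution for every $\varphi$ and every path of $W$. Adding a constant to $\varphi$ adds
it to $X$. The \emph{segments} $(X(t+\theta)-X(t))_{\theta\in[-\delta,0]}$ therefore form a
Markov process.

Let $\Pi$ be the law of the path
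\begin{equation}\label{initial}
\varphi(\theta)=\frac{\theta}{\delta}D(0)+\beta(\theta),\qquad\theta\in[-\delta,0],
\end{equation}
where $D(0)$ has the density \eqref{density} and $\beta$ is an independent Brownian bridge with
$\beta(-\delta)=\beta(0)=0$.

\begin{theorem}\label{stationary}
{\bf (Stationary Law)} Let (H1) hold.

{\rm(i)} If $\varphi$ has law $\Pi$ and is independent of $W$, then $X$ extends to a process on
$\R$ with stationary increments, and $(-X(-t))_{t\in\R}$ has the same law as $X$.

{\rm(ii)} $\Pi$ is the only invariant law of the segments. For every initial path and every
continuous $f$ with $\int|f|p<\infty$, we have $t^{-1}\int_0^tf(D(s))ds\to\int fp$ almost
surely. If $p$ has a finite mean $m$, then $X(t)/t\to m/\delta$ almost surely.
\end{theorem}

\begin{proof}
Fix $T\ge0$ and regard paths on $[-\delta,T]$ modulo constants. Let $\mathbb W$ be Wiener
measure. The law $\Pi$ has density $\mathrm{const}\cdot e^{G(D(0))}$ with respect to Wiener
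measure on $[-\delta,0]$. The integral $\int_0^Tg(D)^2dt$ is finite on every continuous path.
So by Girsanov's theorem \cite[Theorem 7.7]{LS}, the law of $X$ has $\mathbb W$-density
\begin{equation}\label{girsanov}
\mathrm{const}\cdot\exp\Big(G(D(0))+I-\frac12\int_0^Tg(D(t))^2dt\Big),\qquad
I=\int_0^Tg(D(t))\,dX(t).
\end{equation}

The reflection $(\iota X)(t)=-X(T-\delta-t)$ preserves $\mathbb W$ and sends $D(t)$ to
$D(T-t)$. Take a uniform partition $(s_j)$ of $[0,T]$. Write $X^-(t)=X(t-\delta)$ and
$g_j=g(D(s_j))$, and let $\Delta_j$ denote the increment over $[s_j,s_{j+1}]$. As the mesh tends
to zero, $I-I\circ\iota$ is the limit in $\mathbb W$-probability of
\[
\sum_j\big(g_j\Delta_jX-g_{j+1}\Delta_jX^-\big)
=\sum_j\frac{g_j+g_{j+1}}2\Delta_jD-\sum_j\frac{g_{j+1}-g_j}2\big(\Delta_jX+\Delta_jX^-\big).
\]
By Taylor's formula the first sum on the right tends to $G(D(T))-G(D(0))$. The second equals
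\[
\frac12\sum_jg'(D(s_j))\big[(\Delta_jX)^2-(\Delta_jX^-)^2\big]+o(1).
\]
It tends to zero, because $X$ and $X^-$ both have quadratic variation $dt$. Hence
\eqref{girsanov} is invariant under $\iota$.

In particular, the segment at time $T$ has the law of the reflected initial segment. By the
case $T=0$, this law is $\Pi$. The Markov property and Kolmogorov's extension theorem give (i).

By Girsanov's theorem again, from every initial path the segment at time $\delta$ has a law
equivalent to Wiener measure, and hence to $\Pi$. So the chain of segments at the times
$k\delta$ has $\Pi$ as its only invariant law, and is ergodic under it. Apply Birkhoff's theorem
to the integrals of $f(D)$ and $|f(D)|$ over $[k\delta,(k+1)\delta]$, to $D(k\delta)$, and to
the oscillation of the $k$th segment. This gives the limits for $\Pi$-almost every initial
path. Absolute continuity at time $\delta$ extends them to every initial path.
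\end{proof}

We call the process in (i) the \emph{stationary solution}. It satisfies $X(0)=0$, and
$\E X(t)=mt/\delta$ when $m$ is finite.

Theorem \ref{stationary} solves a control problem. Consider $dX=b(D,u)dt+dW$ with a running
cost $f(D,u)$ and a control set $\mathbb U$. Call a feedback $u=k(D)$ \emph{admissible} if
$g=b(\cdot,k(\cdot))$ satisfies (H1), and $f(\cdot,k(\cdot))$ is continuous and integrable for
the corresponding density $p_k$. Its long-run average cost is then
$J(k)=\int f(x,k(x))p_k(x)dx$.

\begin{theorem}\label{verification}
{\bf (Verification Theorem)} Suppose that $w\in C^2(\R)$ and $\rho\in\R$ solve
\[
w''(x)+\inf_{u\in\mathbb U}\Big\{\Big(b(x,u)-\frac x\delta\Big)w'(x)+f(x,u)\Big\}=\rho .
\]
Then $J(k)\ge\rho$ for every admissible $k$ with $\int|w'|p_k<\infty$. Equality holds if such a
$k$ attains the infimum for all $x$.
\end{theorem}

\begin{proof}
We have $p_k'/p_k=b(x,k(x))-x/\delta$. So $(w'p_k)'\ge(\rho-f(x,k(x)))p_k$, with equality where
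$k$ attains the infimum. Integrate over intervals increasing to $\R$, chosen so that
$w'p_k\to0$ at their endpoints.
\end{proof}

\begin{remark}
No relation among the coefficients is needed here, in contrast with \cite{LR,SZ}. On the other
hand, optimality is asserted only among feedbacks of $D$, and the noise is not controlled.
\end{remark}

\section{Relationship between the Variance and the Adjoint Equation}

From now on we assume the following condition, which implies (H1).

\medskip
\noindent(H2) $g\in C^1(\R)$ is nonincreasing and takes both positive and negative values.
\medskip

Fix $x_0,\nu_0>0$ such that $g\ge2\nu_0$ on $(-\infty,-x_0]$ and $g\le-2\nu_0$ on
$[x_0,\infty)$. In this section we replace $g$ by $g+\nu$ with $|\nu|\le\nu_0$. The dependence
of $p,m,\chi,L,v$ on $\nu$ is shown only when needed. Constants $c,C>0$ may change from line to
line. They depend only on $g$, and never on $\nu$, $t$ or $\delta\ge1$. We write
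$\|\cdot\|_q$ for the norm in $L^q(\Prob)$, and $|x|_a=\dist(x,a\Z)$.

The function $\gamma=p'/p=g+\nu-x/\delta$ is bounded on $[-x_0,x_0]$, and satisfies
$\gamma(x)\,\mathrm{sgn}\,x\le-\nu_0$ outside this interval. Thus $p(x)\le Ce^{-\nu_0|x|}$,
$p\ge c$ on $[-x_0,x_0]$, and $|m|+\chi\le C$. For a continuous $f$ with $\int fp=0$ and
$|f|\le C(1+|x|)$, put
\[
\mathcal Sf(x)=\frac1{p(x)}\int_x^\infty fp=-\frac1{p(x)}\int_{-\infty}^xfp .
\]
The bounds on $\gamma$ give $|\mathcal Sf|\le C(1+|x|)$. We use the two functions
\[
\tau=\mathcal S(x-m),\qquad F=\mathcal S(\tau-\chi).
\]
They satisfy $\tau\ge0$, $\int\tau p=\chi$ and $F'+\gamma F=\chi-\tau$.

We take $\delta\ge2$ so large that $\chi\le\delta/4$. Then
\[
\delta/L=1-\chi/\delta,\qquad 0<h:=L-\delta\le2\chi\le\delta/2 .
\]
By Theorem \ref{stationary}, the stationary solution also satisfies
\begin{equation}\label{localsup}
\Big\|\sup_{t\le s\le t+1}|D(s)|\Big\|_4\le C .
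\end{equation}
Indeed, $|D(s)-D(t)|$ is at most the sum of the oscillations of $X$ on two unit intervals.

\subsection{The adjoint particle}

Let $H_T(\nu,\varphi)$ be the value at time $T$ of the solution with drift $g+\nu$ and initial
path $\varphi$. Given this solution, consider a particle on $[0,\infty)$ which starts at $0$ and
moves to the right at unit speed. At position $s\le T$ it jumps to $s+\delta$ at the rate
$-g'(D(T-s))\ge0$. Let $t_1<t_2<\cdots$ be the positions from which it jumps. For
$0\le s\le T$ define
\[
N(s)=\#\{j:t_j\le s\},\qquad R(s)=\sum_j(t_j+\delta-s)1_{\{t_j\le s<t_j+\delta\}},
\]
\[
\Theta(s)=\int_0^s1_{\{R(y)=0\}}dy .
\]
Thus $R(s)\in[0,\delta]$ is the overshoot at $s$, and $\Theta(s)$ is the length covered without
jumping. We have
\begin{equation}\label{book}
s+R(s)=\Theta(s)+\delta N(s).
\end{equation}
We write $\langle\cdot\rangle$ for expectation over the particle, given the solution. The
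symbol $\E$ averages over both.

\begin{lemma}\label{adjoint}
The map $H_T$ is continuously differentiable. Its derivative in the direction $(a,\psi)$ is
\begin{equation}\label{derivative}
\big\langle a\,\Theta(T)+\psi(-R(T))\big\rangle .
\end{equation}
In particular,
\begin{equation}\label{monotone}
\min\psi\le H_T(\nu,\varphi+\psi)-H_T(\nu,\varphi)\le\max\psi .
\end{equation}
\end{lemma}

\begin{proof}
Differentiability follows from the method of steps. Put $\kappa(t)=-g'(D(t))$. The derivative
is $\eta(T)$, where $\eta=\psi$ on $[-\delta,0]$ and
$\dot\eta(t)=\kappa(t)(\eta(t-\delta)-\eta(t))+a$. Equivalently,
\[
\eta(T)=e^{-\int_0^T\kappa}\psi(0)
+\int_0^Te^{-\int_t^T\kappa}\big(\kappa(t)\eta(t-\delta)+a\big)dt .
\]
Conditioning on the first jump shows that \eqref{derivative}, as a function of $T$, solves the
same equation. The solution is unique, by induction over intervals of length $\delta$.
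Integrating \eqref{derivative} along a line segment gives \eqref{monotone}.
\end{proof}

The probability $\pi(t)$ that the particle visits $T-t$ solves
\[
-\dot\pi(t)=g'(D(t))\pi(t)-g'(D(t+\delta))\pi(t+\delta).
\]
This is the pathwise form of the time-advanced adjoint equation of the maximum principle.

Now take the stationary solution. By stationarity we may shift the terminal time to $0$ and use
one particle for all $T$, with jump rate $-g'(D(-s))$ at every $s\ge0$. Put
\[
Z(s)=\Theta(s)-hN(s)=s+R(s)-LN(s),
\]
\[
z(s)=\E Z(s),\qquad\zeta(s)=\tau(D(-s))-\chi .
\]
We call $Z$ the \emph{phase} of the particle. Note that $\E\zeta(s)=0$.

\begin{lemma}\label{identities}
{\bf (Exact Identities)} For $t\ge0$,
\begin{align}
\E\Theta(t)&=\frac{\chi t}\delta+\frac1\delta\E\big[\tau(D(-t))R(t)\big],\label{id1}\\
z(t)&=\frac L{\delta^2}\E\big[\zeta(t)R(t)\big],\label{id2}\\
v(t+\delta)&=\chi+\frac{\chi^2t}{\delta^2}+\frac{\delta^2}{L^2}\big(\E R(t)-z(t)\big)
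-\frac{\E R(t)^2}L-\frac2L\int_0^tz(s)ds.\label{id3}
\end{align}
In particular, $0\le\E\Theta(t)-\chi t/\delta\le\chi$ and $|z(t)|\le C$.
\end{lemma}

\begin{proof}
Let $\Phi(\nu,x)$ be the mean of $H_t(\nu,\varphi)$ for the path \eqref{initial} with $D(0)=x$.
By Lemma \ref{adjoint}, $\Phi$ has bounded continuous derivatives, namely
\[
\partial_\nu\Phi=\E[\Theta(t)\mid D(0)=x],\qquad
\partial_x\Phi=-\delta^{-1}\E[R(t)\mid D(0)=x].
\]
Theorem \ref{stationary} gives $\int\Phi(\nu,x)p_\nu(x)dx=m(\nu)t/\delta$. Differentiate in
$\nu$, using $\partial_\nu p=(x-m)p$ and $m'=\chi$. We get
\begin{equation}\label{cov}
\E\Theta(t)+\Cov(X(t),D(0))=\chi t/\delta .
\end{equation}
Since $(x-m)p=-(\tau p)'$, the covariance equals $\int\partial_x\Phi\,\tau p\,dx$. After the
time shift this gives \eqref{id1}.

By \eqref{book}, $Z(t)=\frac L\delta\Theta(t)-\frac h\delta(t+R(t))$. Also
$h/\delta=\chi L/\delta^2$. So \eqref{id2} follows from \eqref{id1}.

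For $t\le\delta$, formula \eqref{initial} gives
$v(t)=t(\delta-t)/\delta+\chi t^2/\delta^2=t-t^2/L$. For $t\ge0$, stationarity and \eqref{cov}
give
\[
v(t+\delta)=\Var(X(t)+D(0))=v(t)+\chi+2\chi t/\delta-2\E\Theta(t).
\]
Since $\int_{(t-\delta)^+}^tN(s)ds=t-\Theta(t)$, the solution of this recursion is
\[
v(t+\delta)=t+\delta-\frac{(t+\delta)^2}L+2\int_0^t\E N(s)ds .
\]
To obtain \eqref{id3}, substitute $LN(s)=s+R(s)-Z(s)$. Then use
$2\int_0^tR=\delta^2N(t)-R(t)^2$, and substitute for $N(t)$ once more.
\end{proof}

\subsection{Localization of the phase}

Identity \eqref{id2} says that the phase is driven only by its correlation with $\zeta$. We
first show that $\zeta$ has square-root cancellation over one delay interval.

\begin{lemma}\label{maximal}
Fix $s_0\in\R$ and put $A^*(y)=\sup_{|x|\le y}\big|\int_{s_0}^{s_0+x}\zeta(s)ds\big|$. Then
$\|A^*(y)\|_2\le Cy^{1/2}$ for $1\le y\le\delta$. Moreover, for each $\ell\ge1$ there is a
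random variable $\Xi$ with $\|\Xi\|_2\le C$ such that
\begin{equation}\label{envelope}
A^*(y)\le\Xi\,\big(\ell^{1/2}+y\ell^{-1/2}\big),\qquad0\le y\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
The bridge $B(t)=\beta(t-\delta)$ satisfies $dB=-B\,dt/(\delta-t)+dW'$, where $W'$ is a Brownian
motion independent of $(D(0),W)$. Work on $[0,\delta/2]$, in the filtration generated by
$D(0)$, $B$ and $W$. Then
\[
dD=(\gamma(D)+q)dt+dW-dW',\qquad q(t)=\frac{D(t)-D(0)}\delta+\frac{B(t)}{\delta-t},
\]
and $\|q(t)\|_4\le C\delta^{-1/2}$. Let $F_1(x)=\int_0^xF$. It\^o's formula gives
\[
\int_0^t(\tau(D)-\chi)ds=F_1(D(0))-F_1(D(t))+\int_0^tF(D)q\,ds+\int_0^tF(D)(dW-dW').
\]
Take the supremum over $t\le y$, where $1\le y\le\delta/2$, and then the norm $\|\cdot\|_2$.
The $F_1$ terms give at most $Cy^{1/2}$, by \eqref{localsup} on each unit interval. The drift
gives at most $Cy\delta^{-1/2}$. The martingale gives at most $Cy^{1/2}$, by Doob's inequality.
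The first claim follows by stationarity and the triangle inequality. For the second, take
$\Xi=\sum_{i\ge0}2^{1-i}\ell^{-1/2}A^*(\min(2^i\ell,\delta))$.
\end{proof}

\begin{lemma}\label{phase}
For $t\ge0$ and $n=1+t/\delta$,
\[
\E|Z(t)|_L\le Cn^{2/3},\qquad
\Big|\int_0^tz(s)ds\Big|\le C\delta+Cn\min\big(n^{1/3},\delta^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Put $T_{-1}=0$ and $T_k=(k+\frac12)L$ for $k\ge0$. Let $I_k=(T_{k-1},T_k]$ and
$a_k=\E|Z(T_k)|_L^2$. Then $a_{-1}=0$ and $a_k\le L^2/4$. For $k\ge0$ we have
\begin{equation}\label{cut}
|Z(T_k)|_L=|R(T_k)-L/2|.
\end{equation}

\emph{Step 1: the jumps in a block.} The block $I_k$ contains at most two of the points $t_j$.
Each of them satisfies
\begin{equation}\label{takeoff}
|t_j-kL|\le|Z(T_{k-1})|_L+|Z(T_k)|_L+h .
\end{equation}
Indeed, if $t_j>T_k-\delta$, then $R(T_k)-L/2=t_j-kL-h$. Otherwise $k\ge1$ and
$t_j\le T_{k-1}+h$. In that case $R(T_{k-1})\le h$, so $|Z(T_{k-1})|_L\ge L/2-h$.

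\emph{Step 2: a block estimate.} Let $w(s)=1$ or $w(s)=\cos(2\pi s/L)$. We claim that
\begin{equation}\label{block}
\Big|\int_{I_k}w(s)z(s)ds\Big|\le C(1+a_{k-1}+a_k)^{1/4}.
\end{equation}
Put $A(s)=\int_{kL}^sw\zeta$, and use Lemma \ref{maximal} with $s_0=kL$. Integration by parts
gives $|A(s)|\le3A^*(|s-kL|)$ on the closure of $I_k$. Let
\[
U(s)=R(s)-\big(L\lfloor s/L\rfloor+L-s\big).
\]
The subtracted term is deterministic, and $\E\zeta=0$. So by \eqref{id2},
$\int_{I_k}wz=L\delta^{-2}\,\E\int_{I_k}U\,dA$. By \eqref{book},
$U(s)=\Theta(s)+\delta N(s)-L\lfloor s/L\rfloor-L$. Since $A(kL)=0$, we obtain
\begin{equation}\label{parts}
\int_{I_k}U\,dA=\big[UA\big]_{T_{k-1}}^{T_k}-\int_{I_k}A\,d\Theta-\delta\sum_{t_j\in I_k}A(t_j).
\end{equation}
We bound the mean absolute values of the three terms.

By \eqref{cut}, $|U(T_i)|=|Z(T_i)|_L$ for $i\ge0$. For $k=0$ the lower boundary term vanishes.
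Hence the first term contributes at most
\[
C\delta^{1/2}(a_{k-1}+a_k)^{1/2}\le C\delta(a_{k-1}+a_k)^{1/4}.
\]
The variable $\Theta(T_k)-\Theta(T_{k-1})$ lies in $[0,L]$ and has mean at most $C$, by Lemma
\ref{identities}. So its norm $\|\cdot\|_2$ is at most $C\delta^{1/2}$, and the second term
contributes at most $C\delta$.

For the third term use \eqref{envelope} with $\ell=(1+a_{k-1}+a_k)^{1/2}$, then
\eqref{takeoff} and the Cauchy--Schwarz inequality. It contributes at most $C\delta\ell^{1/2}$.
This proves \eqref{block}.

\emph{Step 3: the recursion.} Let
\[
Q(x)=\frac{L^2}{2\pi^2}\Big(1-\cos\frac{2\pi x}L\Big).
\]
Then $4\pi^{-2}|x|_L^2\le Q(x)\le|x|_L^2$, $Q''(x)=2\cos(2\pi x/L)$, and $Q'(T_i)=0$ for all
$i\ge-1$. We have $dZ=d\Theta-h\,dN$. Modulo $L$, we have $Z(s)\equiv s$ when $R(s)=0$, and
$Z(t_j-)\equiv t_j$. Taylor's formula at the jumps therefore gives
\[
Q(Z(T_k))-Q(Z(T_{k-1}))\le\int_{I_k}Q'(s)\,dZ(s)+2h^2=-\int_{I_k}Q''(s)Z(s)ds+2h^2 .
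\]
Take expectations, apply \eqref{block}, and sum over the blocks. For
$b_k=1+\max_{i\le k}a_i$ we get $b_k\le C(k+1)b_k^{1/4}$. Hence
\[
a_k\le C\min\big((k+1)^{4/3},\delta^2\big).
\]

For $t\in I_k$ we have $\E|Z(t)-Z(T_k)|\le\E[\Theta(T_k)-\Theta(t)]+2h\le C$. This gives the
first claim. For the second, sum \eqref{block} with $w=1$ over the complete blocks, and use
$|z|\le C$ on the remaining interval.
\end{proof}

The main result of this section now follows. We state it for $\nu=0$.

\begin{theorem}\label{upper}
{\bf (Upper Bound)} Let (H2) hold. For all large $\delta$ and all $t\ge\delta$,
\begin{equation}\label{upperest}
\tfrac12|t|_L-C\omega(t)\le v(t)\le|t|_L+C\omega(t).
\end{equation}
The long-run variance $\Sigma^2=\lim_{t\to\infty}t^{-1}\Var X(t)$ exists. It is the same for
the stationary solution and for every deterministic initial path, and
$\Sigma^2\le C\delta^{-3/2}$.
\end{theorem}

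\begin{proof}
Let $n=t/\delta$ and $R=R(t-\delta)$. By \eqref{id3} and Lemma \ref{phase},
\begin{equation}\label{approx}
\Big|v(t)-\E\frac{R(L-R)}L\Big|\le C+C\frac n\delta\min\big(n^{1/3},\delta^{1/2}\big).
\end{equation}
Now $\frac12|R|_L\le R(L-R)/L\le|R|_L$, and $R\equiv Z(t-\delta)-t-h$ modulo $L$. So Lemma
\ref{phase} gives \eqref{upperest}.

By \eqref{monotone}, the solution from a deterministic path differs from the stationary one by
at most a square integrable variable which does not depend on $t$. Likewise $X(t+s)-X(t)$
differs, by an error bounded in $\|\cdot\|_2$, from the solution restarted at time $t$ from the
zero path. The latter is independent of $X(t)$. Together with \eqref{upperest} this gives
\[
v(t+s)\le v(t)+v(s)+C_\delta(1+t+s)^{1/2},
\]
with a constant depending on $\delta$. If a nonnegative sequence $v(k)$ is subadditive up to
such an error, then $v(k)/k$ converges \cite{dBE}. Since
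$|v(t)^{1/2}-v(\lfloor t\rfloor)^{1/2}|\le1$, the limit $\Sigma^2$ exists. Its bound follows
from \eqref{upperest}.
\end{proof}

\begin{remark}\label{affine}
If $g$ is affine with slope $-\alpha<0$, then $p$ is Gaussian and
$\tau\equiv\chi=\delta/(1+\alpha\delta)$. So $z\equiv0$, and \eqref{id3} gives
$\Sigma^2=(1+\alpha\delta)^{-2}$.
\end{remark}

\section{The Matching Lower Bound}

We add one more assumption.

\medskip
\noindent(H3) $g$ is convex or concave, and is not affine.
\medskip

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
{\bf (KPZ Scaling)} Let (H2) and (H3) hold. There are $c,C,\delta_0>0$, depending only on $g$,
such that \eqref{mainest} holds for all $\delta\ge\delta_0$ and all $t\ge\delta$. In
particular,
\[
c\,\delta^{-3/2}\le\Sigma^2\le C\delta^{-3/2}.
\]
\end{theorem}

Replacing $X$ by $-X$ replaces $g(x)$ by $-g(-x)$. So we may assume that $g$ is convex. Unless
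a parameter $\nu$ is shown, $X$ is now the stationary solution with $\nu=0$. The nonlinearity
enters through the next lemma.

\begin{lemma}\label{convex}
The map $(\nu,\varphi)\mapsto H_t(\nu,\varphi)$ is convex. Moreover, $c\le\chi'(\nu)\le C$ for
$|\nu|\le\nu_0$.
\end{lemma}

\begin{proof}
By convexity of $g$, an average of two solutions with the same $W$ is a supersolution for the
averaged data. The drift is nondecreasing in the delayed value. So the comparison theorem for
scalar ordinary differential equations, applied step by step, proves the first claim.

The derivative $\chi'$ is the third central moment of $p$. The polynomial
\[
q(x)=(x-m)^2-\frac{\chi'}\chi(x-m)-\chi
\]
is orthogonal to affine functions with respect to $p$, and has two real roots. Let $l$ be the
affine function that agrees with $\gamma$ at these roots. Since $\gamma$ is convex and not
affine, $(\gamma-l)q$ is nonnegative and not identically zero. Hence
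\[
0<\int(\gamma-l)qp=\int qp'=-\int q'p=\chi'/\chi .
\]
This argument also applies when $1/\delta=0$. The bounds follow because $\chi'$ is continuous
in $(\nu,1/\delta)\in[-\nu_0,\nu_0]\times[0,1]$.
\end{proof}

Identify the ends of $[-\delta,0]$ to form the circle $\R/\delta\Z$. For $n=t/\delta\ge1$ put
$\theta_\nu=t-n\chi(\nu)$. Multiply the congruence $Z(t)\equiv t+R(t)$ modulo $L$ by
$\delta/L=1-\chi/\delta$. Lemma \ref{phase} then gives, for the stationary solution with
parameter $\nu$,
\begin{equation}\label{exit}
\E_\nu|R(t)+\theta_\nu|_\delta\le Cn^{2/3}.
\end{equation}
Thus the point $-R(t)$ in \eqref{derivative} lies near $\theta_\nu$. By Lemma \ref{convex}, we
can move $\theta_\nu$ by changing $\nu$.

Let $\psi$ be a Lipschitz function on the circle with $\psi(0)=0$. Let $X^\psi$ be the solution
with initial path $\varphi+\psi$ and the same $W$. This shifts the bridge in \eqref{initial} by
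$\psi$. So the Cameron--Martin theorem and the Cauchy--Schwarz inequality give, for every
nonnegative functional $f$,
\begin{equation}\label{cm}
\E f(X^\psi)\le\exp\Big(\frac12\int_{-\delta}^0\psi'^2\Big)\|f(X)\|_2 .
\end{equation}

\begin{lemma}\label{hopf}
{\bf (Hopf--Lax Inequality)} There are $c_1>0$ and $C_1\ge1$ with the following property. If
$n=t/\delta\ge1$, and the point $\theta$ of the circle satisfies
$d:=|\theta-\theta_0|_\delta\le c_1n$, then
\[
\E\big[X^\psi(t)-X(t)\big]\ge\psi(\theta)
-C_1\Big(\frac{d^2}n+\mathrm{Lip}(\psi)\,n^{2/3}+1\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{convex}, if $c_1$ is small there is $\nu$ with $|\nu|\le Cd/n\le\nu_0$ and
$\theta_\nu\equiv\theta$. Let $\varphi_\nu$ be a stationary initial path for this parameter,
with the same bridge as $\varphi$. Then $\E\max|\varphi-\varphi_\nu|\le C$. A convex function
lies above its tangent, so by \eqref{derivative},
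\[
X^\psi(t)\ge H_t(\nu,\varphi_\nu)
+\big\langle-\nu\Theta(t)+(\psi+\varphi-\varphi_\nu)(-R(t))\big\rangle_\nu .
\]
Take expectations, and use Lemma \ref{identities} and \eqref{exit}. We get
\[
\E X^\psi(t)\ge n\big(m(\nu)-\nu\chi(\nu)\big)+\psi(\theta)-C\,\mathrm{Lip}(\psi)n^{2/3}-C .
\]
Finally $m(\nu)-\nu\chi(\nu)\ge m(0)-C\nu^2$, because $m'=\chi$ and $|\chi'|\le C$. Since
$\E X(t)=nm(0)$, the lemma follows.
\end{proof}

The next lemma covers the times before $\delta^{5/2}$.

\begin{lemma}\label{short}
There are $c,\varepsilon_0>0$ such that $v(t)\ge cn^{2/3}$ whenever
$1\le n=t/\delta\le\varepsilon_0\delta^{3/2}$.
\end{lemma}

\begin{proof}
Put $\ell=n^{2/3}$. We first show that
\begin{equation}\label{spread}
\E|R(t)|_\delta\ge c\,\ell
\end{equation}
when $n$ is large and $n\delta^{-3/2}$ is small. We may assume that \eqref{exit} holds with the
constant $C_1$. Let $B=C_1+1$. If $|\theta_0|_\delta\ge B\ell$, then \eqref{spread} follows
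from \eqref{exit}.

Otherwise take
\[
\psi(x)=K\ell^{-1/2}\min(|x|_\delta,B\ell),\qquad\theta=B\ell,\qquad K=C_1(4B^2+1)+1 .
\]
In our range $B\ell\le\delta/2$ and $d\le2B\ell\le c_1n$. Lemma \ref{hopf} gives
$\E[X^\psi(t)-X(t)]\ge\ell^{1/2}$. On the other hand, by convexity, $X^\psi(t)-X(t)$ is at most
$\langle\psi(-R(t))\rangle$ computed along $X^\psi$. We have $\int\psi'^2=2BK^2$ and
$\psi(x)^2\le BK^2|x|_\delta$. So \eqref{cm} gives
\[
\ell^{1/2}\le e^{BK^2}\big(BK^2\,\E|R(t)|_\delta\big)^{1/2}.
\]
This proves \eqref{spread}.

Apply \eqref{spread} at time $t-\delta$. Since $R(L-R)/L\ge\frac12|R|_\delta$, estimate
\eqref{approx} gives
\[
v(t)\ge cn^{2/3}-C-Cn^{4/3}/\delta .
\]
This proves the lemma for $n_0\le n\le\varepsilon_0\delta^{3/2}$, if $n_0$ is large and
$\varepsilon_0$ is small.

For $n\le n_0$ it suffices to show that $v(t)\ge c$. By \eqref{localsup} there is $C_2$ such
that $|g(D)|\le C_2$ on $[t-1,t]$ with probability at least $0.9$. Fix $s\in(0,1]$ with
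$C_2s\le s^{1/2}/4$. The increment $W(t)-W(t-s)$ is independent of $X(t-s)$. So with probability
at least $0.6$, it differs from $\E X(t)-X(t-s)$ by at least $s^{1/2}/2$. Hence
$|X(t)-\E X(t)|\ge s^{1/2}/4$ with probability at least $1/2$.
\end{proof}

For later times we need an event on which a whole segment moves. We create it by perturbing one
segment by a large sine wave. Forward in time the solution then rises to the crest of the wave.
Backward in time it falls to the trough. Write $Y(t)=X(t)-mt/\delta$.

\begin{lemma}\label{long}
Let $A>0$ and $\varepsilon_1\in(0,1]$. There are $\varepsilon\in(0,\varepsilon_1]$ and $c>0$,
depending only on $g,A,\varepsilon_1$, such that for all large $\delta$ and
$T=\varepsilon\delta^{5/2}$,
\[
\Prob\Big(\min_{[T,\,T+\delta]}Y-\max_{[-T-2\delta,\,-T-\delta]}Y\ge A\delta^{1/2}\Big)\ge c .
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=K\delta^{1/2}\sin(2\pi x/\delta)$ with $K\ge A+1$. The factor in \eqref{cm} is
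$e^{\pi^2K^2}$. Put $Y^\psi(t)=X^\psi(t)-mt/\delta$. We first choose the constants so that
\begin{equation}\label{rise}
\Prob\Big(\min_{[T,T+\delta]}Y^\psi\ge\tfrac12K\delta^{1/2}\Big)\ge0.9 .
\end{equation}
Divide $[T,T+\delta]$ into $M$ equal intervals, with left endpoints $s_i$. The event in
\eqref{rise} can fail only if, for some $i$, one of the following three quantities exceeds
$K\delta^{1/2}/6$.

(a) \emph{The oscillation of $Y^\psi$ on the $i$th interval.} On $[T,T+\delta]$ the process $Y$
is a Brownian bridge plus an affine function of slope $(D(T+\delta)-m)/\delta$. So the
corresponding failure probability for $Y$ is at most $CMe^{-cMK^2}+C/\delta$. By \eqref{cm},
for $Y^\psi$ it is at most
\[
e^{\pi^2K^2}\big(CMe^{-cMK^2}\big)^{1/2}+Ce^{\pi^2K^2}\delta^{-1/2}.
\]
Fix $M$ so that the first term is at most $1/100$ for all $K\ge1$.

(b) \emph{The deficit $K\delta^{1/2}-(X^\psi(s_i)-X(s_i))$.} It is nonnegative by
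\eqref{monotone}. For large $\delta$, the number $n=s_i/\delta$ lies in
$[\varepsilon\delta^{3/2},2\varepsilon\delta^{3/2}]$, and $\delta\le c_1n$. Apply Lemma
\ref{hopf} at the maximum point of $\psi$. The mean deficit is at most
$C\delta^{1/2}(\varepsilon^{-1}+K\varepsilon^{2/3})$. By Markov's inequality, the failure
probability is at most $CM((K\varepsilon)^{-1}+\varepsilon^{2/3})$.

(c) \emph{The value $|Y(s_i)|$.} Theorem \ref{upper} gives $v(s_i)\le C\delta$. So the failure
probability is at most $CM/K^2$.

Now choose $\varepsilon$ small, then $K$ large, and then $\delta$ large. This proves
\eqref{rise}.

Next consider the reversed path $\widehat X(t)=X(-\delta)-X(-\delta-t)$. By Theorem
\ref{stationary} it has the law of $X$. So for $t\ge0$ it solves \eqref{sdde} with the initial
path $\widehat\varphi(\theta)=\varphi(-\delta)-\varphi(-\delta-\theta)$. Its driving Brownian
motion $\widehat W$ is independent of $(\widehat X(t))_{t\le0}$, that is, of $(\varphi,W)$.
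Thus the two-sided path $X$ is a measurable function of the independent variables $D(0)$,
$\beta$, $W$ and $\widehat W$.

Extend $X^\psi$ to $\R$ by replacing $\beta$ with $\beta+\psi$ in this function. Then
\eqref{cm} holds for functionals of the two-sided path. Since
$-\psi(-\delta-\theta)=\psi(\theta)$, the shift replaces $\widehat\varphi$ by
$\widehat\varphi+\psi$. So \eqref{rise} also holds for the reversed path:
\[
\Prob\Big(Y^\psi(-\delta)-\max_{[-T-2\delta,\,-T-\delta]}Y^\psi\ge\tfrac12K\delta^{1/2}\Big)
\ge0.9 .
\]
Also $|Y^\psi(-\delta)|=|D(0)-m|\le\delta^{1/2}$ with probability at least $0.9$, for large
$\delta$. Hence the event of the lemma occurs for $X^\psi$ with probability at least $0.7$. By
\eqref{cm}, it occurs for $X$ with probability at least $0.49\,e^{-2\pi^2K^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to prove that $v(t)\ge c\,\omega(t)$ for $t\ge\delta$. A suitable average of this
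bound and the lower bound in \eqref{upperest} then gives the lower bound in \eqref{mainest}.
For $t\le\varepsilon_0\delta^{5/2}$ we have $\omega(t)\le C(t/\delta)^{2/3}$, and Lemma
\ref{short} applies.

Let $t>\varepsilon_0\delta^{5/2}$, so that $\omega(t)\le Ct\delta^{-3/2}$. Let $\mathcal F_s$ be
generated by $\varphi$ and by $W$ up to time $s\in[0,t]$. Restart the equation at time $s$ from
an independent path with law $\Pi$, and compare the result with $X$ by \eqref{monotone}. The
mean supremum norm of that path is at most $C\delta^{1/2}$. So there is $C_3$, depending only on
$g$, such that
\begin{equation}\label{sandwich}
\min_{[s-\delta,s]}Y-C_3\delta^{1/2}\le\E[Y(t)\mid\mathcal F_s]
\le\max_{[s-\delta,s]}Y+C_3\delta^{1/2}.
\end{equation}

Apply Lemma \ref{long} with $A=2C_3+1$ and $\varepsilon_1=\min(1,\varepsilon_0/4)$. Put
$T^*=2T+2\delta$. For large $\delta$ we have $T^*\le\varepsilon_0\delta^{5/2}<t$. Consider the
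martingale
\[
\mathcal M_k=\E[Y(t)\mid\mathcal F_{kT^*}],\qquad0\le k\le\lfloor t/T^*\rfloor .
\]
By stationarity, Lemma \ref{long} and \eqref{sandwich}, each increment
$\mathcal M_{k+1}-\mathcal M_k$ is at least $\delta^{1/2}$ with probability at least $c$. The
increments are orthogonal, so
\[
v(t)\ge c\,\delta\lfloor t/T^*\rfloor\ge c\,t\delta^{-3/2}.
\]
This proves \eqref{mainest}. Dividing by $t$ and letting $t\to\infty$ gives the bounds on
$\Sigma^2$.
\end{proof}

\section{Application to Consumption and Portfolio Choice with Time Delay}

We return to the wealth equation \eqref{wealth} with only a pointwise delay, that is,
$\mu_1=0<\mu_2$. In this section $c$ denotes the consumption proportion. Let $u>0$ and $c\ge0$
be constant, let $\sigma>0$, and let the initial path be positive. Put
\[
s=\sigma u,\qquad a=r+(\mu_0-r)u-c-\tfrac12s^2 .
\]
Thus $a$ is the growth rate that wealth would have without the delayed term.

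\begin{theorem}\label{application}
{\rm(i)} In the stationary state, the log return $\log(\mathcal X(t)/\mathcal X(t-\delta))$ has
a density proportional to
\[
\exp\Big\{\frac1{s^2}\Big(ay-\mu_2e^{-y}-\frac{y^2}{2\delta}\Big)\Big\}.
\]
{\rm(ii)} Suppose that $a<0$. For all large $\delta$ and all $t\ge\delta$, in the stationary
state,
\[
\Var\log\frac{\mathcal X(t)}{\mathcal X(0)}\asymp
\dist(t,L\Z)+\Big(\frac t\delta\Big)^{2/3}+\frac t{\delta^{3/2}} .
\]
Here $L$ is given by \eqref{defs}, where $s^2\chi$ is the variance of the law in {\rm(i)}. For
every positive deterministic initial path,
$\lim_{t\to\infty}t^{-1}\Var\log\mathcal X(t)\asymp\delta^{-3/2}$. The implied constants depend
only on $a,s,\mu_2$.
\end{theorem}

\begin{proof}
Let $X$ solve \eqref{sdde} with $g(x)=(a+\mu_2e^{-sx})/s$. By It\^o's formula,
$\mathcal X=e^{sX}$ solves \eqref{wealth}. This $g$ satisfies (H1) and (H3), and it satisfies
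(H2) when $a<0$. Apply Theorems \ref{stationary}, \ref{upper} and \ref{main}.
\end{proof}

The condition $a<0$ says that wealth would decay without the delayed income. Part (ii) then
gives the exponent $2/3$ of \cite{DH}, along multiples of $L$ in the stationary state. It also
identifies the time $\delta^{5/2}$ at which this regime ends.

A common approximation is to log-linearize, that is, to replace $g$ by its tangent at its zero.
That tangent has slope $a$. By Remark \ref{affine}, the approximation gives
$s^2(1+|a|\delta)^{-2}$ for the long-run variance of log wealth. For long delays it therefore
understates this variance by a factor of order $\delta^{1/2}$.

\section{Conclusion}

For feedback of the difference $X(t)-X(t-\delta)$, a time reversal symmetry reduces the
stationary law to the one dimensional density \eqref{density}. For nonincreasing feedback that
changes sign, the stationary variance obeys the KPZ upper bound on all time scales when the
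delay is long. If the feedback is also convex or concave and not affine, this bound has the
exact order.

Several questions are not settled here. We expect that (H3) can be replaced by the condition
that the density proportional to $e^{G}$ has a nonzero third central moment. For a
deterministic initial path we have found the order of the long-run variance, but not the
variance before time $\delta^{5/2}$. We have not identified limiting constants or limit laws.
Finally, the proof of Theorem \ref{stationary} does not cover a distributed delay or a
controlled diffusion coefficient.

\begin{thebibliography}{99}

\bibitem{BL} J. Baik and Z. Liu, Fluctuations of TASEP on a ring in relaxation time scale,
\emph{Comm. Pure Appl. Math.}, 71 (2018), 747--813.

\bibitem{BaS} M. Bal\'azs and T. Sepp\"al\"ainen, Order of current variance and diffusivity in
the asymmetric simple exclusion process, \emph{Ann. of Math.}, 171 (2010), 1237--1265.

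\bibitem{BR} H. Bauer and U. Rieder, Stochastic control problems with delay,
\emph{Math. Methods Oper. Res.}, 62 (2005), 411--427.

\bibitem{BS} M. van den Bosch and J. I. Stavroulakis, Persistence in probability for stochastic
delay equations with multiplicative noise, arXiv:2610.21599.

\bibitem{dBE} N. G. de Bruijn and P. Erd\H{o}s, Some linear and some quadratic recursion
formulas II, \emph{Indag. Math.}, 14 (1952), 152--163.

\bibitem{CPY} M.-H. Chang, T. Pang and Y. Yang, A stochastic portfolio optimization model with
bounded memory, \emph{Math. Oper. Res.}, 36 (2011), 604--619.

\bibitem{DH} S. R. Dahmen and H. Hinrichsen, Stochastic differential equations with
time-delayed feedback and multiplicative noise, arXiv:cond-mat/0703301.

\bibitem{DEM} B. Derrida, M. R. Evans and D. Mukamel, Exact diffusion constant for
one-dimensional asymmetric exclusion models, \emph{J. Phys. A}, 26 (1993), 4911--4918.

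\bibitem{DJK} O. D'Huys, T. J\"ungling and W. Kinzel, Stochastic switching in delay-coupled
oscillators, \emph{Phys. Rev. E}, 90 (2014), 032918.

\bibitem{DGP} J. Diehl, M. Gubinelli and N. Perkowski, The Kardar--Parisi--Zhang equation as
scaling limit of weakly asymmetric interacting Brownian motions, \emph{Comm. Math. Phys.},
354 (2017), 549--589.

\bibitem{DGK} A. Dunlap, Y. Gu and T. Komorowski, Fluctuation exponents of the KPZ equation on
a large torus, \emph{Comm. Pure Appl. Math.}, 76 (2023), 3104--3149.

\bibitem{EOS} I. Elsanosi, B. {\O}ksendal and A. Sulem, Some solvable stochastic control
problems with delay, \emph{Stochastics Stochastics Rep.}, 71 (2000), 69--89.

\bibitem{HRLK} V. Holubec, A. Ryabov, S. A. M. Loos and K. Kroy, Equilibrium stochastic delay
processes, \emph{New J. Phys.}, 24 (2022), 023021; arXiv:2108.07136.

\bibitem{KM} U. K\"uchler and B. Mensch, Langevin's stochastic differential equation extended
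by a time-delayed term, \emph{Stochastics Stochastics Rep.}, 40 (1992), 23--42.

\bibitem{LNS} B. Landon, C. Noack and P. Sosoe, KPZ-type fluctuation exponents for interacting
diffusions in equilibrium, \emph{Ann. Probab.}, 51 (2023), 1139--1191; arXiv:2011.12812.

\bibitem{LR} B. Larssen and N. H. Risebro, When are HJB-equations in stochastic control of
delay systems finite dimensional?, \emph{Stochastic Anal. Appl.}, 21 (2003), 643--671.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I},
2nd edition, Springer, 2001.

\bibitem{MS} S.-E. A. Mohammed and M. K. R. Scheutzow, Lyapunov exponents of linear stochastic
functional differential equations. Part II. Examples and case studies, \emph{Ann. Probab.},
25 (1997), 1210--1240.

\bibitem{MST} J. M{\o}rk, M. Semkow and B. Tromborg, Measurement and theory of mode hopping in
external cavity lasers, \emph{Electron. Lett.}, 26 (1990), 609--610.

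\bibitem{OY} N. O'Connell and M. Yor, Brownian analogues of Burke's theorem,
\emph{Stochastic Process. Appl.}, 96 (2001), 285--304.

\bibitem{SV} T. Sepp\"al\"ainen and B. Valk\'o, Bounds for scaling exponents for a $1+1$
dimensional directed polymer in a Brownian environment, \emph{ALEA}, 7 (2010), 451--476.

\bibitem{SZ} J. Shi and H. Zhang, Stochastic recursive optimal control problem with time delay
and applications, arXiv preprint, April 2013.

\end{thebibliography}

\end{document}
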